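# The Number of Convolutions in Iterative Density Deconvolution: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density is to be estimated from $n$ observations carrying additive errors with known density $g$. We consider all estimators that can be built from a sinc kernel estimator by $k$ convolutions with $g$ or its reflection and by linear combinations, in exact arithmetic and with coefficients that may depend on the data. We ask how large $k$ must be to attain the classical rate for mean integrated squared error over a Fourier smoothness class. For smooth errors whose characteristic function reaches the origin along an algebraic arc, the exact order is the $\nu$-th root of the condition number, where $\nu$ is the ramification index of the arc. Symmetric errors have $\nu=2$, but $\nu$ can be arbitrarily large. For gamma errors the answer depends on the arithmetic of the shape parameter. It is a power of $n$ governed by the denominator if the shape is rational, and smaller than every power of $n$ if the shape is irrational. It lies between two powers of $\ln n$ if the shape is irrational and not a Liouville number. Strictly stable errors require a power of $n$ if they are symmetric about zero, and exactly the order $\ln n$ otherwise.

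*Keywords:* density estimation, contaminated observations, iterative regularization, Krylov methods, Müntz polynomials.

*AMS Subject Classification:* Primary 62G07; Secondary 62G20, 65J20, 41A17.

## 1 Introduction

Optimal rates for density deconvolution go back to [5] and [11]. Iterative procedures attaining them are given by Hesse and Meister [13], and iterative methods for general inverse problems are studied in [2], [10], [14]. The present paper is concerned with the least amount of iteration that these rates require.

We observe
$$Y_j=X_j+\epsilon_j,\qquad j=1,\dots,n, \tag{1.1}$$
where all $X_j,\epsilon_j$ are independent, $X_j$ has the unknown density $f$, and $\epsilon_j$ has the known density $g$. The characteristic function $\Psi_g$ is assumed to have no zeros. Write $C_g$ for convolution with $g$ and $C_g^t$ for its adjoint, convolution with $g(-\cdot)$. If frequencies are cut off at $\omega$, the condition number of $C_g$ is $\kappa=\max_{|t|\le\omega}|\Psi_g(t)|^{-1}$.

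Two iterations are compared in [13]. The first solves the normal equation and reduces the error by a fixed factor in about $\kappa^2$ steps. The second needs about $\kappa$ steps. It uses, however, the root $C=(C_g^tC_g)^{1/2}$ and the isometry $C^{-1}C_g^t$, which are in general hard to obtain for asymmetric errors. This raises the question of how fast one can proceed with $C_g$ and $C_g^t$ alone.

Chebyshev and conjugate gradient acceleration give the order $\kappa$ for the normal equation and $\kappa^{1/2}$ for positive definite operators [10]. Both orders are optimal in the worst case over operators [16], [8]. The effect of an angular gap in the spectrum on methods without the adjoint is studied in [6]. These results suggest that asymmetry of the errors is a handicap.

We show that it can be a large advantage. The number of convolutions is governed by the curve $t\mapsto\Psi_g(t)$ near the origin, and it can be of order $\kappa^{1/\nu}$ with $\nu$ arbitrarily large, or polylogarithmic in $\kappa$. Let $\beta$ be the smoothness of $f$ and put $\omega_n=n^{1/(2(\beta+\eta))}$. Our theorems give the following counts.

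| Error density | Convolutions needed for the classical rate |
|---|---|
| gamma, integer shape $\eta$ | $\asymp\omega_n$ |
| gamma, $\eta=p/q$ in lowest terms, $q\ge2$ | $\asymp\omega_n^{1/(2q)}$ |
| gamma, $\eta$ irrational | at most $n^\delta$, for every $\delta>0$ |
| gamma, $\eta$ irrational and not Liouville | between $c\sqrt{\ln n}$ and $(\ln n)^K$ |
| strictly stable, symmetric about $0$ | a power of $n$ |
| strictly stable, not symmetric about $0$ | $\asymp\ln n$ |

For gamma errors, Krylov methods for the normal equation need at least the order $\omega_n^{\eta}$, and those based on the root $C$ need at least $\omega_n^{\eta/2}$. All our lower bounds refer to the schemes defined in Section 2. They do not restrict direct Fourier inversion.

Polynomials in a normal operator and its adjoint appear in [9] and [15], where spectra on algebraic curves play a special role. The influence of a singular point on polynomial inequalities along a curve is known from tangential Markov inequalities [4], [12]. The role of Diophantine approximation for the curve $(e^z,e^{\alpha z})$ was found in [7]. We use ideas from this literature and from [1], [3], [17], and prove the estimates in the form we need. To our knowledge, the iteration counts above are new.

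## 2 Iterative schemes and their residuals

As in [13], we fix $a,\omega_0>0$ and $\beta>1/2$ and let
$$\mathcal F^{\beta,a}=\Big\{\text{densities } f\in L_2(\mathbb R)\ \Big|\ \int_\omega^\infty|\Psi_f(t)|^2dt\le a\,\omega^{1-2\beta}\ \ \forall\omega>\omega_0\Big\}.$$
The letters $c,K$ denote positive constants that may change between occurrences and do not depend on $n$ or $k$.

Let $\hat\Psi$ be the empirical characteristic function of the $Y_j$. The sinc kernel estimator $\hat h_\omega$ has Fourier transform $\hat\Psi\,1_{[-\omega,\omega]}$. A *$k$-step scheme* starts from $u_0=\hat h_\omega$. For $j=1,\dots,k$ it obtains $u_j$ by applying $C_g$ or $C_g^t$ to a real linear combination of $u_0,\dots,u_{j-1}$. Its output $\tilde f$ is a real linear combination of $u_0,\dots,u_k$.

The cutoff, the operators and all coefficients may depend on $g$, $n$ and the data. Thus Landweber's method, Chebyshev acceleration, conjugate gradients and GMRES are included, with any stopping rule that respects the budget $k$. We study
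$$R_{n,k}=\inf_{k\text{-step schemes}}\ \sup_{f\in\mathcal F^{\beta,a}}E_f\|\tilde f-f\|^2_{L_2(\mathbb R)} .$$
This is nonincreasing in $k$. It is bounded, since $\tilde f=0$ is allowed, so bounded values of $k$ may be ignored in upper bounds.

Throughout, we write
$$z=\Psi_g(t),\qquad x=|z|^2\in(0,1],\qquad y=\operatorname{Re}z .$$
The output of a $k$-step scheme has Fourier transform $p(z,\bar z)\hat\Psi 1_{[-\omega,\omega]}$, where $p$ is a real polynomial of degree at most $k$. Its *residual* is $r=1-zp(z,\bar z)$. Conversely, every real $p$ of degree $d$ can be realized in $2d$ steps: compute $C_g^ju_0$ for $j\le d$, and then apply Horner's rule in $C_g^t$.

We call a real polynomial of the form $r=1-xQ(x,y)$ *admissible*. If it has degree $d$, it is the residual of a $4d$-step scheme, namely that with $p=\bar zQ(z\bar z,(z+\bar z)/2)$. Products of admissible polynomials are admissible.

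The next two propositions reduce both bounds to statements about polynomials. Put
$$V_n(\tau)=\frac{\tau^{2\beta-1}}{n}\int_0^\tau|\Psi_g(t)|^{-2}dt .$$

**Proposition 1** *Let $\tau\ge1$ and $V_n(\tau)\le K_0$. Suppose that an admissible $r$ of degree $d$ satisfies $|r|\le K_0((1+|t|)/\tau)^\beta$ for $|t|\le\tau$. Then $R_{n,4d}\le K\tau^{1-2\beta}$, where $K$ depends only on $K_0$ and the class.*

**Proof.** With cutoff $\tau$, Parseval's identity gives
$$2\pi E_f\|\tilde f-f\|^2\le\int_{|t|\le\tau}r^2|\Psi_f|^2+\int_{|t|>\tau}|\Psi_f|^2+\frac1n\int_{|t|\le\tau}\frac{(1-r)^2}{|\Psi_g|^{2}} .$$
We have $\int_u^\infty|\Psi_f|^2\le K(1+u)^{1-2\beta}$ for all $u\ge0$. Summing over dyadic intervals yields $\int_0^\tau(1+t)^{2\beta}|\Psi_f|^2dt\le K\tau$. Hence each of the three terms is at most $K\tau^{1-2\beta}$. ■

**Proposition 2** *For each $\delta\in(0,1/2]$ there is $c_\delta>0$ with the following property. If $\tau\ge1$, $V_n(\tau)\le c_\delta$ and $R_{n,k}<c_\delta\tau^{1-2\beta}$, then some real polynomial $F(x,y)$ of degree at most $k+1$ satisfies $F(0,0)=1$ and*
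$$\int_1^\tau 1\{|F(x(t),y(t))|>\delta\}\,\frac{dt}t\le\delta .$$

**Proof.** Let $f$ be the symmetrized gamma density with $\Psi_f(t)=(1+\sigma^2t^2)^{-\beta/2}$. For large fixed $\sigma$ it lies in $\mathcal F^{\beta,a}$, and $\Psi_f(t)\ge ct^{-\beta}$ for $t\ge1$. Take a scheme with risk below $c_\delta\tau^{1-2\beta}$ and put
$$\zeta_1=\frac{\hat\Psi}{\Psi_f\Psi_g}-1,\qquad \zeta_2=\frac{\Psi_{\tilde f}}{\Psi_f}-1,\qquad Z=\int_1^\tau|\zeta_1|^2\frac{dt}t+\tau^{2\beta-1}\|\tilde f-f\|^2 .$$
Since $\operatorname{var}\hat\Psi(t)\le1/n$, we have $EZ\le Kc_\delta$. Fix a sample with $Z\le Kc_\delta$.

If $c_\delta$ is small, the cutoff for this sample is at least $\tau$, since otherwise $\|\tilde f-f\|^2\ge c\tau^{1-2\beta}$. Moreover, $\int_1^\tau|\zeta_2|^2dt/t\le KZ$. On $[1,\tau]$ the residual satisfies $1+\zeta_2=(1-r)(1+\zeta_1)$. Hence $|r|\le\delta$ wherever $|\zeta_1|,|\zeta_2|\le\delta/3$. By Markov's inequality, the remaining set has $dt/t$-measure at most $K\delta^{-2}c_\delta$, which is at most $\delta$ for small $c_\delta$.

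Finally, $F=\operatorname{Re}r$ is a symmetric polynomial in $z,\bar z$. It is therefore a polynomial in $x,y$ of degree at most $k+1$. ■

We need two classical tools. The first is a version of an estimate of Beurling [1]. For an analytic function $G$, write $\mu(\rho)=\ln^+\big(2\max_{|v|\le\rho}|G(v)|\big)$.

**Lemma 1** *Let $G$ be analytic near $\{|v|\le\rho_2\}$, let $0<\rho_1\le\rho_2/2$, and suppose $|G|\le1/2$ on a compact set $E\subset[\rho_1,\rho_2/2]$. Then*
$$\mu(\rho_1)\le3\exp\Big(-\frac12\int_E\frac{du}u\Big)\mu(\rho_2).$$

**Proof.** Put $I(v)=\int_E(u-v)^{-1}du$ and $H=\operatorname{Re}e^{-I/2}$. Since $|\operatorname{Im}I|<\pi$, the function $H$ is positive and harmonic off $E$. On $|v|=\rho_2$ we have $|I|\le1$, so $H\ge e^{-1/2}\cos\frac12>\frac12$. The maximum principle on the disc with $E$ removed gives $\ln|2G|\le2\mu(\rho_2)H$. For $|v|<\rho_1$,
$$\operatorname{Re}I(v)\ge\int_E\frac{du}{u+\rho_1}\ge\int_E\frac{du}u-\ln2 .$$
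The claim follows because $2\sqrt2<3$. ■

The second is the contour representation of Müntz polynomials, compare [3].

**Lemma 2** *Let $\lambda_1,\dots,\lambda_N$ be distinct nonzero complex numbers of modulus at most $\Lambda$, and put*
$$W(s)=1-\sum_j\gamma_je^{-\lambda_js},\qquad\gamma_j=\prod_{l\ne j}\frac{\lambda_l}{\lambda_l-\lambda_j}.$$
*Then $|W(s)|\le A^{-N}e^{(A+1)\Lambda|s|}$ for all $A\ge1$ and real $s$. If all $\lambda_j$ are positive, then $0\le W(s)\le1$ for $s\ge0$.*

**Proof.** By the residue theorem,
$$W(s)=\frac1{2\pi i}\oint_{|u|=(A+1)\Lambda}e^{us}\prod_j\frac{\lambda_j}{\lambda_j+u}\,\frac{du}u ,$$
which gives the bound. For positive $\lambda_j$, the function $W$ on $[0,\infty)$ is the distribution function of a sum of independent exponential variables with rates $\lambda_j$. ■

## 3 Smooth error densities with finite ramification

In this section and the next, we assume that for some $\eta>0$ and $T\ge1$ the function $\Psi_g$ is continuously differentiable on $[T,\infty)$, with
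$$ct^{-\eta}\le|\Psi_g(t)|\le Kt^{-\eta},\qquad|\Psi_g'(t)|\le Kt^{-\eta-1}\qquad(t\ge T). \tag{3.1}$$
We do not require $g\in L_2(\mathbb R)$. The classical rate is
$$\omega_n^{1-2\beta}=n^{-\frac{2\beta-1}{2(\beta+\eta)}},\qquad\omega_n=n^{\frac1{2(\beta+\eta)}} .$$
Its minimax optimality is treated in [13] and is not used here.

Put $s=\ln(1/x)$, and fix a large constant $s_0>\max_{|t|\le T}s(t)$.

**Lemma 3** *Assume (3.1).*

*a. Let $1\le\tau\le\omega_n$. If an admissible $r$ of degree $d$ satisfies $|r|\le K(\tau^{2\eta}x)^{-\beta/(2\eta)}$ for all $t$, then $R_{n,4d}\le K\tau^{1-2\beta}$.*

*b. Suppose that $y$ is a function of $x$ for $t\ge T$. There are constants $c_1,K_1$ such that the following holds whenever $1\le\tau\le c_1\omega_n$ and $R_{n,k}<c_1\tau^{1-2\beta}$. Some real polynomial $F$ of degree at most $k+1$, with $F(0,0)=1$, satisfies $|F|\le1/2$ for all $s\in[s_0,\,2\eta\ln\tau-K_1]$ outside a set of Lebesgue measure at most $K_1$.*

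**Proof.** We have $x\ge c(1+|t|)^{-2\eta}$ and $V_n(\tau)\le K(\tau/\omega_n)^{2(\beta+\eta)}$. So a. follows from Proposition 1. For b., apply Proposition 2 with $\delta=1/2$. As $t$ runs through $[T,\tau]$, the variable $s$ covers the stated interval. Since $|ds/dt|\le K/t$, the image of the exceptional set has bounded measure. ■

We say that $g$ has *ramification index* $\nu\in\mathbb N$ if, for some $T$ and all $t\ge T$,
$$y=\Phi(x^{1/\nu}),\qquad\Phi(v)=\sum_{j\ge1}\Phi_jv^j, \tag{3.2}$$
where the series is real and convergent, and $\nu$ and the indices $j$ with $\Phi_j\ne0$ have greatest common divisor 1. By Puiseux's theorem, such a representation exists, with $\Phi$ algebraic, whenever $\Psi_g$ is an algebraic function for large $t$. For symmetric $g$ we have $y=x^{1/2}$, so $\nu=2$.

The idea of the upper bound is that high powers of $x^{1/\nu}$ can be recovered from $x$ and $y$. In this sense the root $(C_g^tC_g)^{1/\nu}$ is available at no extra cost.

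**Theorem 1** *If $g$ satisfies (3.1) and has ramification index $\nu$, then for all $n,k\ge1$*
$$R_{n,k}\le K\max\big\{k^{-\nu(2\beta-1)/\eta},\ \omega_n^{1-2\beta}\big\}.$$

**Proof.** Put $v=x^{1/\nu}$. Sorting exponents modulo $\nu$, write
$$\Phi(v)^l=\sum_{j=0}^{\nu-1}A_{lj}(v^\nu)\,v^j,\qquad0\le l<\nu,$$
with real convergent power series $A_{lj}$. The $\nu$ functions $\Phi(e^{2\pi ip/\nu}v)$, $0\le p<\nu$, are distinct by the divisor condition. Their Vandermonde determinant is a multiple of $\det(A_{lj})$, so the latter does not vanish identically. By Cramer's rule there are $N\ge1$ and $x_0\le e^{-s_0}$ such that
$$x^Nv^j=x\sum_{l=0}^{\nu-1}B_{jl}(x)\,y^l\qquad(0\le j<\nu,\ x\le x_0), \tag{3.3}$$
with real power series $B_{jl}$ that are analytic on $|x|\le3x_0$.

For $m\ge1$, define the Fejér polynomial $J$ by $J(\sin^2\theta)=(\sin m\theta/(m\sin\theta))^2$. It has degree $m-1$, and $J(0)=1$. On $(0,1]$ it satisfies $0\le J(v)\le\min\{1,(m^2v)^{-1}\}$. With $M=\lceil\nu\beta/(2\eta)\rceil$, put
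$$P=\big(1-(1-J)^{\nu N}\big)^M .$$
Then $P-1$ is divisible by $v^{\nu N}=x^N$, and
$$0\le P(v)\le\min\{1,\nu N/(m^2v)\}^M .$$
As $P$ has degree at most $Km$ and is bounded by 1 on $[0,1]$, its absolute coefficients sum to at most $e^{Km}$.

Every monomial of $P-1$ is a power of $x$ times a left side of (3.3). Substitute (3.3), replacing the $B_{jl}$ by their Taylor polynomials of degree $K'm$. For a large constant $K'$ we obtain an admissible $\tilde P$ with $|\tilde P-P|\le e^{-m}$ for $x\le x_0$. Its degree is at most $Km$, and its absolute coefficients sum to at most $e^{Km}$.

For a large integer constant $K''$, the admissible polynomial $r=(1-x)^{K''m}\tilde P$ therefore satisfies $|r|\le e^{-m}$ for $x>x_0$. Thus, for all $t$,
$$|r|\le P(v)+e^{-m}\le K(m^{2\nu}x)^{-\beta/(2\eta)} .$$
Now take $m=\lfloor ck\rfloor$ and apply Lemma 3a with $\tau=\min\{m^{\nu/\eta},\omega_n\}$. ■

For algebraic $\Phi$ this bound cannot be improved.

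**Theorem 2** *If, in addition, $\Phi$ is an algebraic function, then*
$$R_{n,k}\ge c\,k^{-\nu(2\beta-1)/\eta}\qquad\text{for }1\le k\le c\,\omega_n^{\eta/\nu}.$$
*Consequently, $R_{n,k_n}=O(\omega_n^{1-2\beta})$ if and only if $\liminf k_n/\omega_n^{\eta/\nu}>0$.*

**Proof.** Put $\tau=Ak^{\nu/\eta}$, with a large constant $A$ to be chosen. In the stated range of $k$ we have $\tau\le c_1\omega_n$, provided $c$ is small in terms of $A$. Suppose that $R_{n,k}<c_1\tau^{1-2\beta}$, and take $F$ from Lemma 3b.

The function $G(v)=F(v^\nu,\Phi(v))$ has $G(0)=1$ and is analytic near the disc of radius $\rho_2=e^{-s_0/\nu}$. On $[\rho_0,\rho_2]$, where $\rho_0=KA^{-2\eta/\nu}k^{-2}$, we have $|G|\le1/2$ outside a set of $dv/v$-measure at most $K_1$. Lemma 1 gives
$$\mu(\rho)\le K_2\sqrt\rho\;\mu(\rho_2),\qquad\rho_0\le\rho\le\rho_2/2, \tag{3.4}$$
with $K_2$ independent of $A$. Fix $\rho_1<\rho_2/2$ with $K_2\sqrt{\rho_1}\le1/2$. For large $A$ we have $\rho_0\le\rho_1$.

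Next we use the Bernstein–Walsh inequality on an algebraic curve, compare [17]:
$$\mu(\rho_2)\le\mu(\rho_1)+Kk . \tag{3.5}$$
To see this, regard $\{|v|\le\rho_2\}$ as a disc in the compact Riemann surface of $\Phi$. There $G$ is meromorphic, with poles of order at most $Kk$ in a fixed finite set outside the disc. Let $\Gamma$ be the sum of the Green functions of the complement of $\{|v|\le\rho_1\}$ with poles at these points. The maximum principle gives $\ln|2G|\le\mu(\rho_1)+Kk\Gamma$. Since $\Gamma$ is bounded on $\rho_1\le|v|\le\rho_2$, (3.5) follows.

Combining (3.5) with (3.4) at $\rho=\rho_1$ yields $\mu(\rho_2)\le Kk$. Now (3.4) at $\rho=\rho_0$ gives
$$\ln2\le\mu(\rho_0)\le KA^{-\eta/\nu},$$
which is false for large $A$. This proves the lower bound. The last assertion follows from it and Theorem 1. ■

The same proof applies, for every $g$ satisfying (3.1), when the residual is restricted to be a polynomial in $x$ or in $x^{1/2}$. One takes $\nu=1$ or $\nu=2$, respectively. Hence Krylov methods for the normal equation need at least $c\,\omega_n^\eta$ steps. Methods that apply $C^{-1}C_g^t$ once and then form a polynomial in $C$ need at least $c\,\omega_n^{\eta/2}$ steps. For $\nu\ge3$, plain convolutions are therefore faster than every polynomial acceleration of the second iteration of [13], started at zero, even if $C$ is supplied.

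## 4 Error densities with an irrational exponent

We now replace (3.2) by the assumption that, for $t\ge T$,
$$y=x^{1/2}\phi(x^\alpha),\qquad\alpha>0\text{ irrational},\quad\phi(0)\phi'(0)\ne0, \tag{4.1}$$
where $\phi$ is real analytic at 0. Some statements also require
$$|q\alpha-p|\ge e^{-Kq}\qquad\text{for all integers }p\text{ and }q\ge1. \tag{4.2}$$
This holds for every irrational $\alpha$ that is not a Liouville number.

**Theorem 3** *Assume (3.1) and (4.1). For every $\delta>0$ we have $R_{n,k_n}=O(\omega_n^{1-2\beta})$ with $k_n=\lceil n^\delta\rceil$. If (4.2) holds as well, the same is true with $k_n=\lceil(\ln n)^K\rceil$ for some $K$.*

The gain comes from the fact that polynomials of degree $O(m)$ approximate $m^2$ different powers $x^{j+l\alpha}$. The approximation is accurate only for small $x$, so we build the residual in stages. One stage is provided by the next lemma.

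**Lemma 4** *Assume (3.1) and (4.1). There are an integer $b\ge2$ and numbers $L_m$, $m\ge3$, such that for each $L\ge L_m$ some admissible $S$ of degree at most $20m$ satisfies*
$$|S|\le\exp(-m^2+bm|s-L|)\ \text{ for all }t,\qquad|S|\le1\ \text{ for }s\ge L .$$
*Under (4.2), $L_m\le K_3m$ with a constant $K_3\ge1$.*

**Proof.** Put $u=x^\alpha$ and $w=y^2/x-\phi(0)^2$, so that $|w|\le1$. For small $x$ we have $w=\phi(u)^2-\phi(0)^2$. This relation has an analytic inverse $u=\psi(w)$ with $\psi(0)=0$.

For $0\le l<m$, let $Q_l$ be the Taylor polynomial of degree $2m$ of $\psi^l$. By Cauchy's estimate, its $p$-th coefficient is at most $K^p$ in modulus, uniformly in $l$. Hence
$$|u^l-Q_l(w)|\le K^mu^{2m}\le K^mu^{l+m}\qquad\text{for all }t. \tag{4.3}$$
For small $x$ this is the Taylor remainder estimate, since $|w|\le Ku$. For the remaining $t$ it holds because $u\ge c$.

Apply Lemma 2 to the $m^2$ distinct exponents
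$$\lambda_{jl}=j+l\alpha,\qquad2m<j\le3m,\quad0\le l<m,$$
with $\Lambda=(3+\alpha)m$ and $A=2$. Define
$$S_0=1-\sum_{j,l}\gamma_{jl}\,e^{\lambda_{jl}L}\,x^jQ_l(w).$$
For $p\le2m<j$ we have $x^jw^p=x^{j-p}(y^2-\phi(0)^2x)^p$. So $S_0$ is admissible, of degree at most $5m$. With $\Gamma_m=\sum|\gamma_{jl}|$, (4.3) gives
$$|S_0-W(s-L)|\le\Gamma_mK^me^{-\alpha mL}\,e^{2\Lambda(L-s)_+}.$$
Define $L_m$ by $\Gamma_mK^me^{-\alpha mL_m}=2^{-m^2}$. For $L\ge L_m$, Lemma 2 shows that $|S_0|\le2^{1-m^2}e^{3\Lambda|s-L|}$ everywhere, and that $|S_0|\le\sqrt2$ for $s\ge L$.

The polynomial $S=S_0^2(2-S_0^2)$ is admissible and lies in $[0,1]$ for $s\ge L$. It also satisfies $|S|\le24\cdot4^{-m^2}e^{12\Lambda|s-L|}$. This proves the first assertion with $b=\lceil12(3+\alpha)\rceil$.

Now assume (4.2); the following estimate is similar to one in [7]. For fixed $j,l,l'$, the $m$ differences $\lambda_{j'l'}-\lambda_{jl}$ form a progression with step 1. Apart from the one of least modulus, their moduli are at least $\frac12,\frac22,\dots,\frac{m-1}2$, with product at least $(m/K)^m$. The least one is omitted from $\gamma_{jl}$ if $l'=l$, and is at least $e^{-Km}$ in modulus otherwise. Thus $|\gamma_{jl}|\le(K\Lambda/m)^{m^2}\le e^{Km^2}$, and $L_m\le K_3m$. ■

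**Proof of Theorem 3.** Say that an admissible $r$ has property $(L,m)$ if
$$|r|\le\exp(-m(L-s)_+)\qquad\text{for all }t.$$
The property persists when $L$ or $m$ is decreased. The polynomial $(1-x)^{\lceil me^L\rceil}$ has it, which starts the construction. By Lemma 3a, it suffices to reach the level $L^*=2\eta\ln\omega_n\le\ln n$ with some $m\ge m_0=\max\{3,\beta/(2\eta)\}$.

Suppose that $r$ has property $(L,m)$ and degree $d$, and that $L\ge L_m$. With $S$ from Lemma 4, put $r'=r^{2b}S$. For $s\le L$,
$$\ln|r'|\le-2bm(L-s)-m^2+bm(L-s)=-bm(L+m/b-s).$$
For $s\ge L$ we have $\ln|r'|\le\min\{0,-bm(L+m/b-s)\}$. Therefore $r'$ has property $(L+m/b,\,bm)$ and degree at most $2bd+20m$.

First keep $m\ge m_0$ fixed and start at level $L_m$. At most $bL^*/m+1$ stages are needed, so the final degree is $O\big((2b)^{(b/m)\ln n}\big)$. For large $m$ this is $o(n^\delta)$.

Under (4.2), use $m=\lfloor L/K_3\rfloor$ at level $L$, starting from a fixed level at which $m\ge m_0$. Each stage multiplies $L$ by at least $1+(2bK_3)^{-1}$, and it multiplies $m$ by at most $2\le b$. Hence $O(\ln L^*)$ stages suffice, and the final degree is at most $KL^*(2b)^{K\ln L^*}$. This is bounded by a power of $\ln n$. ■

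Under (4.2), a power of $\ln n$ is also necessary.

**Theorem 4** *Assume (3.1), (4.1) and (4.2). Then $R_{n,k}\ge c\,e^{-Kk^2}$ for $1\le k\le c\sqrt{\ln n}$. In particular, $o(\sqrt{\ln n})$ steps give no polynomial rate.*

**Proof.** Put $\tau=\exp(Ak^2)$ with a large constant $A$, so that $\tau\le c_1\omega_n$ if $c$ is small. Suppose that $R_{n,k}<c_1\tau^{1-2\beta}$. Take $F$ from Lemma 3b, let $d=k+1$, and let $\|F\|$ be the sum of its absolute coefficients. Write
$$G(s)=F\big(e^{-s},e^{-s/2}\phi(e^{-\alpha s})\big)=\sum_{l=0}^{2d}e^{-ls/2}P_l\big(\phi(e^{-\alpha s})\big).$$
The $P_l$ have degree at most $d$, and together their coefficients are those of $F$. On $\operatorname{Re}s\ge s_0$, the function $G$ is analytic and $|G|\le2^d\|F\|$.

Put $\rho_1=(1+4\pi/\alpha)d$, $\rho_2=A_0\rho_1$ and $\sigma=s_0+\rho_2$, and let $\mu$ refer to $G(\sigma+\cdot)$. Choose the constant $A_0$ large in terms of $K_1$, and then $A$ so large that $\sigma+\rho_2\le2\eta\ln\tau-K_1$. Lemma 1 gives
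$$\mu(\rho_1)\le\mu(\rho_2)/2 . \tag{4.4}$$

We claim that
$$\|F\|\le\exp\big(Kd^2+\mu(\rho_1)\big). \tag{4.5}$$
Let $s\in[\sigma,\sigma+1]$ and $\vartheta=e^{-\pi i/\alpha}$. For $j=0,\dots,2d$,
$$G(s+2\pi ij/\alpha)=\sum_{l=0}^{2d}\vartheta^{lj}e^{-ls/2}P_l\big(\phi(e^{-\alpha s})\big),$$
and the left sides are bounded by $e^{\mu(\rho_1)}$. By (4.2), the nodes $\vartheta^l$ are separated by at least $e^{-Kd}$. Lagrange's formula solves this Vandermonde system with a loss of at most $e^{Kd^2}$. Since $\sigma\le Kd$, we get $|P_l(\phi(e^{-\alpha s}))|\le\exp(Kd^2+\mu(\rho_1))$.

Because $\phi'(0)\ne0$, the values $\phi(e^{-\alpha s})$ fill a subinterval of $[-1,1]$ of length at least $e^{-Kd}$. Lagrange interpolation at $d+1$ equidistant points of this interval now proves (4.5).

By (4.5), $\mu(\rho_2)\le\mu(\rho_1)+Kd^2$. Together with (4.4) this gives $\mu(\rho_1)\le Kd^2$, and so $\|F\|\le e^{Kd^2}$, with $K$ independent of $A$. For real $s\ge s_0$ we have $|G(s)-1|\le\|F\|e^{-s/2}$. Hence $|G(s)|>1/2$ for all $s\ge Kd^2$. For large $A$ this contradicts Lemma 3b. ■

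## 5 Supersmooth error densities

We turn to strictly stable errors, normalized so that
$$\Psi_g(t)=\exp\big(-|t|^\xi(1-ib\operatorname{sgn}t)\big),\qquad0<\xi\le2, \tag{5.1}$$
where $b$ is any real number for which this is a characteristic function. The case $b=0$ includes the centred normal and Cauchy laws. The case $b\ne0$ includes the Lévy law and the Cauchy laws with nonzero centre. The classical rate is $(\ln n)^{(1-2\beta)/\xi}$.

**Theorem 5** *Let $g$ be given by (5.1).*

*a. If $b=0$, then $R_{n,k}\asymp(\ln k)^{(1-2\beta)/\xi}$ for $2\le k\le n^c$.*

*b. If $b\ne0$, then $R_{n,k}\asymp k^{(1-2\beta)/\xi}$ for $1\le k\le c\ln n$.*

*Thus $k_n$ steps attain the classical rate if and only if $\liminf(\ln k_n)/\ln n>0$ in case a., and if and only if $\liminf k_n/\ln n>0$ in case b.*

**Proof.** In this proof, $s=|t|^\xi$. If $c$ is small, the stated ranges are empty unless $n$ is large, and every $\tau$ used below satisfies $\tau^\xi\le\frac14\ln n$. Then $V_n(\tau)\le\tau^{2\beta}n^{-1/2}$ is as small as Propositions 1 and 2 require.

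*Upper bound in a.* Take $r=(1-x)^{\lfloor k/4\rfloor}$ and $\tau^\xi=\frac14\ln k$. For $|t|\le\tau$ we have $x\ge k^{-1/2}$, so $|r|\le e^{-c\sqrt k}\le K\tau^{-\beta}$. Proposition 1 applies.

*Upper bound in b.* Put $\theta=1-ib$ and $m=\lfloor k/16\rfloor$. Apply Lemma 2 to
$$\lambda_{jl}=j\theta+l\bar\theta,\qquad1\le j,l\le m,\qquad\Lambda=2|\theta|m .$$
Since $b\ne0$, these are distinct points of a lattice in $\mathbb C$. The $p$-th nearest neighbour of any of them is at distance at least $c\sqrt p$. Therefore
$$|\gamma_{jl}|\le(Km)^{m^2}\big/\sqrt{(m^2-1)!}\le e^{Km^2}.$$
Define
$$P(z)=1-\sum_{j,l}\gamma_{jl}z^j\bar z^l,\qquad r=P(z)P(\bar z).$$
As $\gamma_{lj}=\overline{\gamma_{jl}}$, the function $P$ is real. The polynomial $r$ is symmetric in $z,\bar z$, and $r-1$ is divisible by $z\bar z$. So $r$ is admissible, of degree at most $4m$.

For $t\ge0$ we have $z=e^{-\theta s}$, and hence $P(z)=W(s)$. The other factor satisfies $|P(\bar z)|\le e^{K_4m^2}$. Lemma 2 with $A=e^{K_4+2}$ gives
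$$|r|\le\exp\big(-2m^2+(A+1)\Lambda s\big)\le e^{-m^2}\qquad\text{for }s\le c'm,$$
with a small constant $c'$. Since $r$ is even in $t$, Proposition 1 applies with $\tau^\xi=c'm$.

*Lower bounds.* Fix $\delta\le1/8$, and suppose that $\tau^\xi\ge2$ and $R_{n,k}<c_\delta\tau^{1-2\beta}$. Take $F$ from Proposition 2. Since $ds/s=\xi\,dt/t$, the compact set
$$\mathcal S=\{s\in[\tau^\xi/2,\tau^\xi]:|F|\le\delta\}$$
has Lebesgue measure at least $\tau^\xi/4$.

In case a., let $\tau^\xi=A\ln k$. The polynomial $G(v)=F(v^2,v)$ has degree at most $2k+2$. Lemma 1, with $E=e^{-\mathcal S}$, $\rho_1=e^{-\tau^\xi}$ and $\rho_2=1$, gives $\mu(\rho_1)\le3e^{-\tau^\xi/8}\mu(1)$. The growth bound for polynomials gives $\mu(1)\le\mu(\rho_1)+(2k+2)\tau^\xi$. For large $A$ we conclude that
$$\ln2\le\mu(\rho_1)\le Kk\,\tau^\xi e^{-\tau^\xi/8}=KAk^{1-A/8}\ln k .$$
If $A$ is large enough, this fails for every $k\ge2$.

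In case b., let $\tau^\xi=Ak$, $h=2\pi/|b|$ and $q=e^{-h}$. For large $A$, averaging shows that some residue class modulo $h$ contains $2k+3$ points of $\mathcal S$. At these points $\cos(bs)$ has a common value $w$. Thus $G(v)=F(v^2,wv)$ has degree at most $2k+2$ and satisfies $|G|\le\delta$ at positive nodes $v_0<\dots<v_{2k+2}$ with $v_j/v_{j+1}\le q$. Lagrange's formula at 0 yields
$$1=G(0)\le\delta\sum_j\prod_{l\ne j}\Big|1-\frac{v_j}{v_l}\Big|^{-1}\le\delta\prod_{p\ge1}(1-q^p)^{-2}\sum_{j\ge0}q^{j(j+1)/2}.$$
This is false if $\delta$ was chosen small in terms of $b$.

The last assertion of the theorem follows from a., b. and the monotonicity of $R_{n,k}$ in $k$. ■

## 6 Examples

Let $g$ be the gamma density with shape $\eta>0$, so that $\Psi_g(t)=(1-it)^{-\eta}$. The scale is immaterial, since it does not change the curve. Condition (3.1) holds. With $u=(1+t^2)^{-1/2}=x^{1/(2\eta)}$ we have
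$$y=u^\eta\phi(u),\qquad\phi(u)=\cos(\eta\arccos u),\qquad\phi(0)\phi'(0)=\tfrac\eta2\sin(\pi\eta).$$

**Corollary 1** *For gamma errors with shape $\eta$, the number of steps needed to attain the rate $\omega_n^{1-2\beta}$ is*

*a. of exact order $\omega_n$ if $\eta$ is an integer;*

*b. of exact order $\omega_n^{1/(2q)}$ if $\eta=p/q$ in lowest terms with $q\ge2$;*

*c. $O(n^\delta)$ for every $\delta>0$ if $\eta$ is irrational, and between $c\sqrt{\ln n}$ and $(\ln n)^K$ if, moreover, $\eta$ is not a Liouville number.*

**Proof.** a. Here $\phi$ is the Chebyshev polynomial $T_\eta$. So $y$ is a polynomial in $v=u^2=x^{1/\eta}$, and for $\eta\ge2$ it contains $v^{\eta-1}$. Thus $\nu=\eta$, and Theorems 1 and 2 apply.

b. With $v=x^{1/(2p)}$ we have $y=v^p\phi(v^q)$. This series contains $v^p$ and $v^{p+q}$, so $\nu=2p$. It is algebraic because $T_q(\phi(u))=T_p(u)$. Theorems 1 and 2 apply, with $\eta/\nu=1/(2q)$.

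c. Condition (4.1) holds with $\alpha=1/(2\eta)$, which is a Liouville number exactly when $\eta$ is. Apply Theorems 3 and 4. ■

For instance, take $\beta=2$ and chi-square errors with nine degrees of freedom. Krylov methods for the normal equation need at least the order $n^{9/26}$, and those based on the root $C$ at least $n^{9/52}$. The optimal number of convolutions is of order $n^{1/52}$. For the symmetrized gamma density with the same $|\Psi_g|$, it is of order $n^{9/52}$.

Three limitations should be noted. The fast schemes rely on cancellation between large coefficients, and we make no claim about their numerical stability. In the setting of Section 4, the exact power of $\ln n$ remains undetermined. For a non-algebraic $\Phi$ in (3.2), we have proved only the upper bound.
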